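\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Are the largest Voronoi cells of the Ginibre process round?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60D05. Secondary 60G55, 60F10, 52A40.}
\keywords{Ginibre process, Voronoi tessellation, Kendall's problem, large deviations, torsional rigidity, Poisson approximation}

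\begin{abstract}
We prove a large deviation principle for the typical Voronoi cell of the infinite Ginibre process. Its rate function is a multiple of the torsional rigidity of the Voronoi flower, and it extends to cells with many sides. A sharp isoperimetric inequality for flowers shows that cells of large area are asymptotically discs. In contrast to the Poisson case, cells of large perimeter are not asymptotically round. They do not degenerate to segments either. Cells with many sides also fail to be round. In a growing disc we obtain the first-order asymptotics of the largest area, perimeter and number of sides, the last two with constants given by variational problems, and a Poisson limit for the cells of large area.
\end{abstract}

\maketitle

\section{Introduction}

The Ginibre process describes the bulk eigenvalues of a large complex Gaussian matrix and is a basic model of repelling points in the plane. Its Voronoi tessellation serves as a more regular alternative to the Poisson--Voronoi tessellation. Le Ca\"er and Ho \cite{LH} studied it by simulation, and Goldman \cite{G} derived formulas and moment bounds for its typical cell.

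Otto \cite{O} obtained a Poisson limit for the Ginibre points with a large nearest neighbor distance. Lopatto and Otto \cite{LO} treated finite matrices, and Moreillon \cite{M} found the Gumbel fluctuations of the largest distance. The nearest neighbor distance of a point is the diameter of the largest disc centered at that point inside its Voronoi cell. These results therefore concern cells that are large in one particular sense, which involves only a disc. We ask how large the cells become, and what they look like, if size means area, perimeter or number of sides. The empty region that produces a large cell is then a random stopping set, the Voronoi flower, and the process is free to choose its shape.

For a Poisson process this is a version of D.~G.~Kendall's problem, and the answer is the same in all three cases. Hug, Reitzner and Schneider \cite{HRS} proved that cells of large area or large perimeter are nearly discs, and Hilhorst's asymptotic analysis \cite{Hi} gives the same picture for cells with many sides. For the Ginibre process, Adhikari and Reddy \cite{AR} determined the exponential cost of a large hole of prescribed shape. We know of no earlier result on the shape of its large cells. This article shows the following.

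(i) The typical cell, scaled by $1/r$, satisfies a large deviation principle with speed $r^4$. The rate is $2/\pi$ times the torsional rigidity of the flower. The principle extends to cells with order $r^2$ sides.

(ii) Cells of large area are round. Cells of large perimeter and cells with many sides are not.

(iii) In a disc of radius $n$, the largest area is asymptotic in probability to $\pi\sqrt{(\log n)/2}$, and the nuclei of the cells of largest area have a Poisson limit. The largest perimeter and the largest number of sides are asymptotic to constant multiples of $(\log n)^{1/4}$ and $(\log n)^{1/2}$.

Section \ref{s:model} contains the definitions and the three theorems. Section \ref{s:prel} collects facts on flowers, couplings and logarithmic energy. The theorems are proved in Sections \ref{s:p1}, \ref{s:p2} and \ref{s:p3}.

\section{Model and main results}\label{s:model}

We identify $\R^2$ with $\mathbb C$. We write $B_r$ for the closed disc of radius $r$ around the origin $o$, and $|A|$ for the area of a set $A$. The Ginibre process $\xi$ is the determinantal process with kernel
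\[
K(z,w)=\pi^{-1}e^{z\bar w-(|z|^2+|w|^2)/2}.
\]
It is stationary with intensity measure $m(\mathrm dx):=\pi^{-1}\mathrm dx$. Let $\eta$ be its reduced Palm process at $o$.

For a locally finite set $\omega\subset\R^2\setminus\{o\}$, the Voronoi cell of $o$ is
\[
Z[\omega]:=\{y:\ 2\langle x,y\rangle\le |x|^2\text{ for all }x\in\omega\}.
\]
For $x\in\xi$ let $Z_x:=Z[(\xi-x)\setminus\{o\}]$ be the cell of $x$, moved to the origin. Its number of sides $N_x$ is the degree of $x$ in the Delaunay graph. The \emph{typical cell} is $Z:=Z[\eta]$, and $N$ is its number of sides. For Borel sets $A$ and measurable $f\ge0$,
\begin{equation}\label{palm}
\E\sum_{x\in\xi\cap A}f(Z_x,N_x)=m(A)\,\E f(Z,N).
\end{equation}

Let $\cC$ be the space of compact convex sets containing $o$, with the Hausdorff metric $d_H$. For $C\in\cC$ with support function $h_C(x)=\max_{y\in C}\langle x,y\rangle$, put
\[
F(C):=\{x:|x|^2<2h_C(x)\},\qquad \Gamma(C):=\{x:|x|^2=2h_C(x)\}.
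\]
The \emph{flower} $F(C)$ is the union of the open discs with center $y\in C$ and radius $|y|$. The \emph{torsional rigidity} of a bounded open set $U$ is
\[
T(U):=\sup\Big\{2\int u\dd x-\int|\nabla u|^2\dd x:\ u\in C_c^\infty(U)\Big\}.
\]
It is additive over disjoint open sets and equals $\pi r^4/8$ for a disc of radius $r$.

Let $\mathcal M$ be the set of measures $\mu\ge0$ such that, on some disc $B_R$, $\mu$ has finite logarithmic energy and the same mass as $m$, and $\mu=m$ outside $B_R$. For $\mu\in\mathcal M$, $C\in\cC$ and $s\ge0$ define
\begin{align*}
I(\mu)&:=\iint\log\frac1{|x-y|}\,(\mu-m)(\mathrm dx)\,(\mu-m)(\mathrm dy),\\
J(C,s)&:=\inf\{I(\mu):\ \mu\in\mathcal M,\ \mu(F(C))=0,\ \mu(\Gamma(C))\ge s\}.
\end{align*}
We call the measures in this infimum \emph{admissible} for $(C,s)$.

\begin{theorem}\label{t:ldp}
Let $s\ge0$. The function $J(\cdot,s)$ has compact sublevel sets in $\cC$. For closed $\mathcal A\subset\cC$ and open $\mathcal U\subset\cC$,
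\begin{align*}
\limsup_{r\to\infty}r^{-4}\log\P(Z/r\in\mathcal A,\ N\ge sr^2)&\le-\inf_{C\in\mathcal A}J(C,s),\\
\liminf_{r\to\infty}r^{-4}\log\P(Z/r\in\mathcal U,\ N\ge sr^2)&\ge-\inf_{C\in\mathcal U}J(C,s).
\end{align*}
Moreover, $J(C,0)=\frac2\pi T(F(C))$.
\end{theorem}

Our second result answers the question in the title. Let $\per C$ be the perimeter of $C$, which for a segment is twice its length. For $C\ne\{o\}$ put $q(C):=4\pi|C|/(\per C)^2$. This ratio is $1$ exactly for discs and $0$ exactly for segments. Set
\[
\gamma:=\min\Big\{\frac2\pi T(F(C)):\ C\in\cC,\ \per C=1\Big\},\qquad \kappa:=\min_{C\in\cC}J(C,1).
\]

\begin{theorem}\label{t:shape}
The following statements hold as $t\to\infty$.
\begin{enumerate}
\item[(i)] We have $\log\P(|Z|\ge t)\sim-4t^2/\pi^2$. For every $\delta>0$, conditionally on $|Z|\ge t$, with probability tending to one,
\begin{equation}\label{shA}
d_H\big(\sqrt{\pi/|Z|}\,Z,\ B_1\big)<\delta.
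\end{equation}
\item[(ii)] We have $\log\P(\per Z\ge t)\sim-\gamma t^4$ and $0<\gamma<1/512$. There is $q_0>0$ such that, conditionally on $\per Z\ge t$, with probability tending to one,
\begin{equation}\label{shP}
q_0<q(Z)<\frac{\pi^2}{8\sqrt2}=0.872\ldots
\end{equation}
\item[(iii)] We have $\log\P(N\ge t)\sim-\kappa t^2$ and $0.041<\kappa<0.058$. There is $q_1<1$ such that, conditionally on $N\ge t$, with probability tending to one,
\begin{equation}\label{shN}
q(Z)<q_1.
\end{equation}
\end{enumerate}
\end{theorem}

Part (i) rests on the inequality $T(F(C))\ge\frac2\pi|C|^2$, in which equality holds only for discs centered at $o$; see Proposition \ref{p:iso}. Next we pass from the typical cell to the cells in a growing window.

\begin{theorem}\label{t:window}
\begin{enumerate}
\item[(i)] As $n\to\infty$, in probability,
\[
\max_{x\in\xi\cap B_n}\frac{|Z_x|}{\sqrt{\log n}}\to\frac\pi{\sqrt2},\qquad
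\max_{x\in\xi\cap B_n}\frac{\per Z_x}{(\log n)^{1/4}}\to\Big(\frac2\gamma\Big)^{1/4},\qquad
\max_{x\in\xi\cap B_n}\frac{N_x}{\sqrt{\log n}}\to\sqrt{\frac2\kappa}.
\]
For each $\delta>0$, with probability tending to one, all cells attaining the first, second or third maximum satisfy \eqref{shA}, \eqref{shP} or \eqref{shN}, respectively.
\item[(ii)] Let $\lambda>0$. For large $n$ there is $a_n$ with $n^2\P(|Z|>a_n)=\pi\lambda$. The process
\[
\sum_{x\in\xi\cap B_n}\mathbf 1\{|Z_x|>a_n\}\,\delta_{x/n}
\]
converges in distribution to a Poisson process of intensity $\lambda$ on $B_1$.
\end{enumerate}
\end{theorem}

\begin{remark}
(i) For a Poisson process, the cost of an empty flower is proportional to its area. Torsional rigidity behaves differently: two disjoint equal discs have half the rigidity of one disc of the same total area. This favors flowers with two lobes, and it is the mechanism behind \eqref{shP} and \eqref{shN}. The order of the maximal Delaunay degree changes as well, since it is $\log n/\log\log n$ for a Poisson process \cite{BC}.

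(ii) The proof of Theorem \ref{t:window}(i) also applies to the nearest neighbor distance, whose maximum in $B_n$ is asymptotic to $(8\log n)^{1/4}$. (The constant $4$ printed in the arXiv version of \cite{O} corresponds to a window with $n$ rather than $n^2$ points, as in \cite{LO}.) To first order, the largest cell thus has a quarter of the area of the largest nearest neighbor ball.

(iii) We do not identify the minimizers defining $\gamma$ and $\kappa$, and we do not know whether they are unique up to rotations and reflections. In particular, we leave open whether cells with many sides degenerate to segments.
\end{remark}

\section{Preliminaries}\label{s:prel}

\subsection{Cells and flowers}
Recall that $d_H(C,C')=\max_{|e|=1}|h_C(e)-h_{C'}(e)|$. If $Z[\omega]$ is bounded, then $\omega$ has no point in $F(Z[\omega])$, and each point of $\omega$ that contributes a side lies in $\Gamma(Z[\omega])$. This gives the stabilization property
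\begin{equation}\label{local}
Z[\omega]\subset B_{R/2}\iff Z[\omega\cap B_R]\subset B_{R/2},\quad\text{and in this case }Z[\omega]=Z[\omega\cap B_R].
\end{equation}

\subsection{Couplings and negative association}
Let $\varphi_j(z):=(\pi j!)^{-1/2}z^je^{-|z|^2/2}$. For a set $S$ of nonnegative integers, let $\xi_S$ be the determinantal process with kernel $\sum_{j\in S}\varphi_j(z)\overline{\varphi_j(w)}$. Then $\xi=\xi_{[0,\infty)}$ and $\eta=\xi_{[1,\infty)}$ in law, and $\xi_{[0,\ell)}$ is the spectrum of an $\ell\times\ell$ Ginibre matrix. By \cite[Theorem 1]{G}, $\eta$ can be obtained from $\xi$ by deleting one point.

The $\varphi_j$ are orthogonal on $B_R$, with squared norms $\lambda_j=\P(\mathrm{Poisson}(R^2)>j)$. By \cite[Theorem 7]{HKPV06}, $\xi_S\cap B_R$ can be sampled in two stages. First keep each $j\in S$ independently with probability $\lambda_j$. Then sample the determinantal process of the projection in $L^2(B_R)$ onto the span of the kept $\varphi_j$. It has as many points as there are kept indices. Since $\sum_j\lambda_j=R^2$ and $1-\lambda_j\ge e^{-R^2}$, the hole asymptotics in \cite[Proposition 7.2.1]{HKPV09} give
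\begin{equation}\label{hole}
\P(\xi(B_R)\le1)\le(1+R^2e^{R^2})\,\P(\xi(B_R)=0)=e^{-R^4/4+o(R^4)}.
\end{equation}

\begin{lemma}\label{l:couple}
Fix $L>0$ and $M>L^2$. Put $R=Lr$, $\ell=\lfloor Mr^2\rfloor$ and $\theta=M\log(M/L^2)-M+L^2>0$.
\begin{enumerate}
\item[(a)] For large $r$ and all events $E$, we have $\P(\eta\cap B_R\in E)\ge\frac12\P(\xi_{[1,\ell]}\cap B_R\in E)$.
\item[(b)] One can couple $\eta\cap B_R$ and $\xi_{[0,\ell)}\cap B_R$ so that the second process has at most one point not in the first, and the number $D$ of points of the first not in the second satisfies
\[
\limsup_{r\to\infty}r^{-4}\log\P(D\ge\eps r^2)\le-\eps\theta\qquad\text{for all }\eps>0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The Chernoff bound gives $\sigma:=\sum_{j\ge\ell}\lambda_j=O(e^{-\theta r^2})$. With probability at least $1-\sigma$, no index above $\ell$ is kept. Given this event, $\eta\cap B_R$ has the law of $\xi_{[1,\ell]}\cap B_R$. This proves (a).

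For (b), use the same first stage for both processes. Determinantal processes of nested subspaces are stochastically ordered (\cite[Theorem 3.8]{L}; see also \cite[Theorem 3]{G}). By Strassen's theorem, both processes can be made to contain one copy of the projection process of the kept indices in $[1,\ell)$. The second process has at most one further point. Also, $D$ is at most the number of kept indices $j\ge\ell$, so that $\P(D\ge k)\le\sigma^k$.
\end{proof}

The process $\xi$ is negatively associated \cite[Theorem 3.7]{L}: square integrable increasing functions of its restrictions to disjoint sets have nonpositive covariance. Let $A,A'$ be disjoint bounded Borel sets, and let $f,g$ be $[0,1]$-valued functions of $\xi\cap A$ and $\xi\cap A'$. Then $\xi(A)\pm f$ and $\xi(A')\pm g$ are increasing. Adding the inequalities for the pairs $(\xi(A)+f,\xi(A')\pm g)$ and $(\xi(A)-f,\xi(A')\mp g)$ yields
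\begin{equation}\label{cov}
|\Cov(f,g)|\le-\Cov(\xi(A),\xi(A'))=\int_A\int_{A'}|K(z,w)|^2\dd w\dd z\le|A|\,|A'|\,e^{-\dist(A,A')^2}.
\end{equation}
This device is used in \cite{O}; see also \cite{PDL}.

\subsection{Logarithmic energy}
For $\mu\in\mathcal M$, let $U$ be the logarithmic potential of $\mu-m$. Then $-\Delta U=2\pi(\mu-m)$ and $I(\mu)=\frac1{2\pi}\int|\nabla U|^2$. Hence
\begin{equation}\label{dual}
I(\mu)=\sup_\phi\Big\{2\int\phi\dd(\mu-m)-\frac1{2\pi}\int|\nabla\phi|^2\dd x\Big\},
\end{equation}
where $\phi$ ranges over the compactly supported Lipschitz functions. In particular $I$ is convex, and
\begin{equation}\label{thomson}
I(\mu)\le2\pi\int|V|^2\dd x\qquad\text{whenever }\mu-m=\dv V.
\end{equation}

For a measure $\nu$ of total mass $M$ put
\[
\cE(\nu):=\iint\log\frac1{|x-y|}\,\nu(\mathrm dx)\nu(\mathrm dy)+\int|x|^2\nu(\mathrm dx)-c_M,\qquad c_M:=\tfrac34M^2-\tfrac12M^2\log M,
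\]
with $\cE(\nu)=\infty$ if the second moment is infinite. The potential of $m|_{B_{\sqrt M}}$ equals $(M-M\log M-|x|^2)/2$ on $B_{\sqrt M}$ and exceeds this expression outside. Expanding $I$ therefore gives, for compactly supported $\nu$ of finite energy,
\begin{equation}\label{IE}
I\big(\nu+m|_{\R^2\setminus B_{\sqrt M}}\big)\le\cE(\nu),\qquad\text{with equality if $\nu$ is carried by }B_{\sqrt M}.
\end{equation}
We use the theorem of Petz and Hiai \cite{PH} in the following rescaled form. For $\ell=\lfloor Mr^2\rfloor$, the measures
\[
\nu_r:=\frac M\ell\sum_{z\in\xi_{[0,\ell)}}\delta_{z/r}
\]
satisfy a large deviation principle in the weak topology, with speed $r^4$ and good rate function $\cE$.

\begin{lemma}\label{l:J}
Let $C\in\cC$ and $s\ge0$.
\begin{enumerate}
\item[(a)] $J(tC,t^2s)=t^4J(C,s)$ for $t>0$.
\item[(b)] $J(C,0)=\frac2\pi T(F(C))$.
\item[(c)] If $C\ne\{o\}$, then $J(C,\cdot)$ is finite and continuous on $(0,\infty)$. If $s>0$, then $J(\{o\},s)=\infty$.
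\item[(d)] $\limsup_{\eps\downarrow0}J(C+B_\eps,s)\le J(C,s)$.
\end{enumerate}
\end{lemma}

Part (b) restates the balayage formula of \cite[Theorem 3]{AR} in terms of torsion.

\begin{proof}
(a) Dilate $\mu$ by $t$ and multiply it by $t^2$. This operation fixes $m$. It multiplies $I$ by $t^4$, because $\mu-m$ has total mass zero.

(b) Write $F=F(C)$. Taking $\phi=-2u$ with $u\in C_c^\infty(F)$ in \eqref{dual} gives $J(C,0)\ge\frac2\pi T(F)$. Conversely, let $w\in H_0^1(F)$ solve $-\Delta w=1$ and extend it by zero, so that $T(F)=\int|\nabla w|^2$. For smooth $\phi\ge0$, test the equation with $\phi\min(kw,1)$ and let $k\to\infty$. This gives $\int\nabla w\cdot\nabla\phi\le\int_F\phi$. Thus $\mu_0:=m+\Delta w/\pi$ is a nonnegative measure. It vanishes on $F$, and it belongs to $\mathcal M$ because $\nabla w$ is square integrable with compact support. By \eqref{thomson}, $I(\mu_0)\le\frac2\pi T(F)$.

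(c) Measures of finite energy have no atoms, which settles the case $C=\{o\}$. Otherwise let $\varsigma$ be the normalized image of the measure $h_C(e)\dd e$ on the unit circle under $e\mapsto2h_C(e)e$. It is carried by $\Gamma(C)$. It has finite energy, since the images of $e$ and $e'$ are at least $h_C(e)|e-e'|$ apart. Remove mass $s$ from $\mu_0$ on a distant disc and add $s\varsigma$. The resulting measure $\mu_s$ is admissible for $(C,s)$. So $J(C,\cdot)$ is finite, and it is convex because $I$ is.

(d) Let $\mu$ be admissible for $(C,s)$. Choose $M$ so that $B_{\sqrt M}$ contains $F(C+B_1)$ and the support of $\mu-m$, and let $\nu:=\mu|_{B_{\sqrt M}}$. The map $x\mapsto x+2\eps x/|x|$ on $\R^2\setminus\{o\}$ does not decrease distances. It sends points of $\Gamma(C)$ to $\Gamma(C+B_\eps)$, and points outside $F(C)$ to points outside $F(C+B_\eps)$. If $\nu^\eps$ is the image of $\nu$, then \eqref{IE} gives $J(C+B_\eps,s)\le\cE(\nu^\eps)\le\cE(\nu)+O(\eps)=I(\mu)+O(\eps)$.
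\end{proof}

\section{Proof of Theorem \ref{t:ldp}}\label{s:p1}

Fix $s\ge0$. For $C\in\cC$ and $0<\delta<1$ put
\[
P_r(C,\delta):=\P\big(d_H(Z/r,C)<\delta,\ N\ge sr^2\big).
\]

\emph{Step 1: local upper bound.} We show that
\begin{equation}\label{upper}
\lim_{\delta\downarrow0}\limsup_{r\to\infty}r^{-4}\log P_r(C,\delta)\le-J(C,s).
\end{equation}
Choose $L$ with $C+B_1\subset B_{L/2}$, and let $M>L^2$ and $\eps>0$. The open set $F_\delta$ and the compact set $\Gamma_\delta$ given by
\[
F_\delta:=\{x:|x|^2<2h_C(x)-2\delta|x|\},\qquad \Gamma_\delta:=\big\{x:\big||x|^2-2h_C(x)\big|\le2\delta|x|\big\}
\]
lie in $B_L$. On the event defining $P_r(C,\delta)$, the process $\eta/r$ has no point in $F_\delta$ and at least $sr^2$ points in $\Gamma_\delta$. Use the coupling of Lemma \ref{l:couple}(b). For large $r$, either $D\ge\eps r^2$, or $\nu_r$ belongs to the weakly closed set
\[
\mathcal N_\delta:=\{\nu:\ \nu(\R^2)=M,\ \nu(F_\delta)\le\delta,\ \nu(\Gamma_\delta)\ge s-\eps\}.
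\]
As $\delta\downarrow0$, these sets decrease to $\mathcal N_0$. Since $\cE$ is a good rate function, $\inf_{\mathcal N_\delta}\cE\to\inf_{\mathcal N_0}\cE$.

Let $\nu\in\mathcal N_0$ with $\cE(\nu)<\infty$. Its restrictions to large discs, renormalized to mass $M$, belong to $\mathcal N_0$, and their values of $\cE$ converge to $\cE(\nu)$. As $F(C)\subset B_{\sqrt M}$, \eqref{IE} gives $\cE(\nu)\ge J(C,(s-\eps)_+)$. The left side of \eqref{upper} is therefore at most $-\min\{J(C,(s-\eps)_+),\eps\theta\}$. Let $M\to\infty$, so that $\theta\to\infty$. Then let $\eps\downarrow0$ and use Lemma \ref{l:J}(c).

\medskip
\emph{Step 2: configurations with a given cell and many sides.} In this step and the next we show that
\begin{equation}\label{lower}
\liminf_{r\to\infty}r^{-4}\log P_r(C,\delta)\ge-J(C,s)\qquad\text{for all $C$ and $\delta$}.
\end{equation}
By Lemma \ref{l:J}(d), we may assume that $C=C_0+B_\eps$ with $C_0\in\cC$ and $\eps>0$. It suffices to prove the lower bound $-I(\mu)$ for each admissible $\mu$. We may replace $\mu$ by $(1-t)\mu+t\mu_{s+1}$ with small $t>0$, where $\mu_{s+1}$ is the measure from the proof of Lemma \ref{l:J}(c). So we may assume that $\mu(\Gamma(C))>s$ and that $\mu$ charges every arc of the closed curve $\Gamma(C)\setminus\{o\}$.

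Take $L$ as in Step 1, and $M>L^2$ such that $\mu=m$ outside $B_{\sqrt M}$. Put $\nu:=\mu|_{B_{\sqrt M}}$ and $\ell:=\lfloor Mr^2\rfloor$. Fix $\beta>0$ and let $\rho:=e^{-\beta r^2}$. Let $X_1,\dots,X_\ell$ be independent with law $\nu/M$. Let $Y_i:=X_i+\rho W_i$, where the $W_i$ are further independent points, uniform on $B_1$. Almost surely $2\eps\le|X_i|\le\sqrt M$. Denote by $E_r$ the set of $\ell$-tuples whose cell has Hausdorff distance less than $\delta$ from $C$ and has at least $sr^2$ sides. We claim that
\begin{equation}\label{claim}
\P(Y\in E_r)\to1.
\end{equation}

Since no $X_i$ lies in $F(C)$, we have $(1-O(\rho))C\subset Z[Y]$. For the opposite inclusion, choose finitely many supporting half-planes of $C$ whose intersection lies in $C+B_{\delta/2}$. The one with normal $e$ is bounded by the bisector of $o$ and $2h_C(e)e\in\Gamma(C)$. With probability tending to one, each of these finitely many points of $\Gamma(C)$ has some $Y_i$ within any prescribed distance. Hence $\P(d_H(Z[Y],C)<\delta)\to1$.

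Call $i$ \emph{good} if $X_i\in\Gamma(C)$ and $|X_i-X_j|>\rho^{1/3}$ for all $j\ne i$. As $\nu$ has finite energy,
\[
\P\big(|X_1-X_2|\le\rho^{1/3}\big)\le\frac3{\beta r^2}\,\E\Big[\log\frac1{|X_1-X_2|};\ |X_1-X_2|\le\rho^{1/3}\Big]=o(r^{-2}).
\]
So the expected number of indices violating the separation condition is $o(r^2)$. Since $\nu(\Gamma(C))>s$, the law of large numbers shows that, with probability tending to one, at least $sr^2$ indices are good.

It remains to see that $Y_i$ contributes a side if $i$ is good and $r$ is large. Write $X_i=2h_C(e)e$ and choose $y\in C$ with $\langle y,e\rangle=h_C(e)$. Then $y-\eps e\in C_0$, so that $h_C(e')\ge\langle y,e'\rangle+\eps|e-e'|^2/2$ for all unit vectors $e'$. Each $X_j$ has the form $(2h_C(e')+u)e'$ with $0\le u\le\sqrt M$. As $h_C$ is Lipschitz,
\[
|X_j|^2-2\langle X_j,y\rangle=|X_j|\big(u+2h_C(e')-2\langle y,e'\rangle\big)\ge2\eps\big(u+\eps|e-e'|^2\big)\ge c\,|X_j-X_i|^2,
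\]
where $c>0$ depends only on $C$, $\eps$ and $M$. The point $y$ lies on the bisector of $o$ and $X_i$. So there is $y'$ on the bisector of $o$ and $Y_i$ with $|y'-y|=O(\rho)$. For all $j\ne i$,
\[
|Y_j|^2-2\langle Y_j,y'\rangle\ge c\rho^{2/3}-O(\rho)>0.
\]
A piece of this bisector around $y'$ therefore belongs to $Z[Y]$. This proves \eqref{claim}.

\medskip
\emph{Step 3: change of measure.} We follow the usual Jensen argument for Coulomb gases. The randomly labeled points of $\xi_{[1,\ell]}/r$ have density
\[
p_r(y)=\frac{r^{\ell(\ell+3)}}{\ell!\prod_{j=1}^\ell(\pi j!)}\prod_{i<j}|y_i-y_j|^2\prod_i|y_i|^2e^{-r^2|y_i|^2}.
\]
By Stirling's formula, the logarithm of the prefactor is $c_Mr^4+o(r^4)$. Subharmonicity gives $\E\log|Y_1-Y_2|\ge\E\log|X_1-X_2|$. Moreover, $\eps\le|Y_i|\le\sqrt M+1$ for large $r$. Hence
\[
\E\log p_r(Y)\ge-\cE(\nu)r^4+o(r^4).
\]
There is a constant $c'$ such that $H:=c'r^4-\log p_r(Y)\ge0$, and then $\E[H\mid Y\in E_r]\le\E H/\P(Y\in E_r)$. By \eqref{claim}, the last display thus remains valid after conditioning on $Y\in E_r$. The density of $Y$ is at most $(\pi\rho^2)^{-\ell}$, so Jensen's inequality gives
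\begin{align*}
\log\int_{E_r}p_r\dd y&\ge\ell\log(\pi\rho^2)+\log\P(Y\in E_r)+\E[\log p_r(Y)\mid Y\in E_r]\\
&\ge-(\cE(\nu)+2\beta M)r^4+o(r^4).
\end{align*}
By \eqref{local} and Lemma \ref{l:couple}(a), $P_r(C,\delta)\ge\frac12\int_{E_r}p_r\dd y$. By \eqref{IE}, $\cE(\nu)=I(\mu)$. Letting $\beta\downarrow0$ proves \eqref{lower}.

\medskip
\emph{Step 4: tightness and conclusion.} If $Z\not\subset B_{Lr}$, then $\eta$ avoids an open disc of radius $Lr$ centered on $\partial B_{Lr}$. Every such disc contains one of twelve fixed discs of radius $Lr/2$. Since $\eta$ is $\xi$ with one point deleted, \eqref{hole} gives
\begin{equation}\label{tight}
\P(Z\not\subset B_{Lr})\le12\,\P(\xi(B_{Lr/2})\le1)\le e^{-L^4r^4/64+o(r^4)}.
\end{equation}
The set $\{C\in\cC:C\subset B_L\}$ is compact, so this is exponential tightness.

The bound for open sets follows from \eqref{lower}. The bound for closed sets follows from \eqref{upper}, a finite covering and \eqref{tight}. If $C_k\to C$, then every ball around $C$ contains a ball around $C_k$ for large $k$. So \eqref{upper} and \eqref{lower} give $J(C,s)\le\liminf_kJ(C_k,s)$, and the sublevel sets of $J(\cdot,s)$ are closed. They are bounded by \eqref{lower} and \eqref{tight}, hence compact. The last assertion of the theorem is Lemma \ref{l:J}(b). \qed

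\section{Proof of Theorem \ref{t:shape}}\label{s:p2}

As in the Poisson theory \cite{HRS,HS}, we reduce the question to an isoperimetric problem. Let the pair $(S,\tau)$ be one of
\[
\Big(|Z|^{1/2},\ \min_{|C|\ge1}J(C,0)\Big),\qquad\Big(\per Z,\ \min_{\per C\ge1}J(C,0)\Big),\qquad\Big(N^{1/2},\ \min_CJ(C,1)\Big).
\]
Let $\mathcal O$ be the corresponding set of minimizers. It is nonempty and compact, and it does not contain $\{o\}$. Hence $\tau>0$. In the first two cases, homogeneity shows that the minimizers satisfy the constraint with equality and that a strict constraint gives the same infimum. Theorem \ref{t:ldp} now yields, for every open $\mathcal U\supset\mathcal O$,
\begin{equation}\label{conc}
\lim_{r\to\infty}r^{-4}\log\P(S\ge r)=-\tau,\qquad\limsup_{r\to\infty}r^{-4}\log\P(S\ge r,\ Z/r\notin\mathcal U)<-\tau.
\end{equation}
It remains to study $\tau$ and $\mathcal O$.

We need two classical results from the method of parallel sets. Let $G$ be a Jordan domain of area $\pi\alpha$ whose boundary has length at most $2\pi\sqrt{\alpha(1+b)}$, where $b\ge0$. The inequality of Payne and Weinberger \cite{PW} states that
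\begin{equation}\label{PW}
T(G)\ge\frac{\pi\alpha^2}8\psi(b),\qquad\psi(b):=2\int_0^1\frac{y^2}{y+b}\dd y=1-2b+2b^2\log\Big(1+\frac1b\Big).
\end{equation}
Let $G_t:=\{x:\dist(x,G)<t\}$ and $y(t):=\alpha+2t\sqrt{\alpha(1+b)}+t^2$. By Sz.-Nagy \cite{SN}, the outer parallel curve at distance $t$ is at most $2\pi t$ longer than $\partial G$. In integrated form,
\begin{equation}\label{SN}
t\mapsto m(G_t)-y(t)\quad\text{is nonpositive and nonincreasing on }(0,\infty).
\end{equation}
Both statements pass from smooth to rectifiable boundaries. Indeed, $G$ is exhausted by the domains inside the level curves of a Riemann map, and these curves are no longer than $\partial G$.

\begin{proposition}\label{p:iso}
Let $C\in\cC$ have interior points. With $h(\vartheta):=h_C(e^{i\vartheta})$ put
\[
\alpha:=\frac2\pi\int_0^{2\pi}h^2\dd\vartheta,\qquad b:=\int_0^{2\pi}h'^2\dd\vartheta\Big/\int_0^{2\pi}h^2\dd\vartheta.
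\]
Then $b<1$, and
\begin{align}
\frac2\pi T(F(C))&\ge\frac4{\pi^2}|C|^2+\frac{2\log2-1}4\,\alpha^2b^2,\label{isoA}\\
J(C,1)&\ge\frac{\psi(b)}4\,\alpha^2+\frac{2(1-\alpha)_+^3}{3+(9+12b)\alpha}.\label{isoN}
\end{align}
\end{proposition}

\begin{proof}
The area formula for convex bodies gives $|C|=\frac12\int(h^2-h'^2)=\frac\pi4\alpha(1-b)$, so $b<1$. The set $\{h>0\}$ is the whole circle or an open arc. Hence the curve $2h(\vartheta)e^{i\vartheta}$ bounds a Jordan domain $G$. This domain differs from $F(C)$ at most by the point $o$, so $T(G)=T(F(C))$. Its area is $2\int h^2=\pi\alpha$. By the Cauchy--Schwarz inequality, its perimeter is
\[
2\int_0^{2\pi}\sqrt{h^2+h'^2}\dd\vartheta\le2\pi\sqrt{\alpha(1+b)}.
\]
Thus \eqref{PW} gives $\frac2\pi T(F(C))\ge\alpha^2\psi(b)/4$. For $b\le1$ we have $\psi(b)\ge(1-b)^2+(2\log2-1)b^2$. This proves \eqref{isoA}.

Now let $\mu$ be admissible for $(C,1)$. Since $\Gamma(C)\subset\overline G$, \eqref{SN} gives $(\mu-m)(G_t)\ge1-y(t)$. Put $g:=2(1-y)_+/y'$ and apply \eqref{dual} to
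\[
\phi(x):=\int_{\dist(x,G)}^\infty g(t)\dd t-2u(x),\qquad u\in C_c^\infty(F(C)).
\]
The gradients of the two terms have disjoint supports. We optimize over $u$ and use \eqref{SN} to bound the Dirichlet integral of the first term. Since $y'^2=4(y+\alpha b)$, we obtain
\[
I(\mu)\ge\frac2\pi T(F(C))+\int_0^\infty\Big(2g(1-y)-\frac12g^2y'\Big)\dd t
=\frac2\pi T(F(C))+\frac12\int_\alpha^\infty\frac{(1-y)_+^2}{y+\alpha b}\dd y.
\]
For $\alpha<1$, the weight $(1-y)^2$ on $[\alpha,1]$ has mass $(1-\alpha)^3/3$ and barycenter $(1+3\alpha)/4$. Jensen's inequality now gives \eqref{isoN}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:shape}]
\textbf{Area.} We have $J(B_r,0)=4r^4=4|B_r|^2/\pi^2$, and $b=0$ only for discs centered at $o$. So \eqref{isoA} gives $\tau=4/\pi^2$ and $\mathcal O=\{B_{1/\sqrt\pi}\}$. Part (i) follows from \eqref{conc}.

\medskip
\textbf{Perimeter.} Here $\tau=\gamma$. The flower of a segment in $\cC$ of perimeter $1$ consists of two disjoint discs whose radii $r_1,r_2\ge0$ sum to $1/2$. Its rate is $(r_1^4+r_2^4)/4\ge1/512$. We show that a thin rectangle has a smaller rate.

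Let $C=[-1,1]\times[-\eps,\eps]$ and $e_1=(1,0)$. The flower $F=F(C)$ is the union of four discs of radius $\sqrt{1+\eps^2}$ centered at the corners. It meets the line $\{x_1=0\}$ only where $|x_2|<2\eps$. Fix $\chi\in C_c^\infty(\R^2)$ equal to $1$ on $B_3$. Put $\chi_\eps(x):=x_2\chi(x/\eps)$ and
\[
V(x):=\frac{x-\sgn(x_1)e_1}2+\frac{\sgn(x_1)}2\big(\partial_2\chi_\eps(x),-\partial_1\chi_\eps(x)\big).
\]
Inside $F$, the jumps of the first components of the two terms across $\{x_1=0\}$ cancel. Hence $\dv V=1$ in $F$, and the definition of $T$ gives $T(F)\le\int_F|V|^2$. The second term of $V$ is bounded uniformly in $\eps$ and is supported on a set of area $O(\eps^2)$. The set $F\cap\{x_1>0\}$ lies in the union of the two right-hand discs. Seen from $e_1$, this union has radial function $1+\eps|\sin\vartheta|+O(\eps^2)$. By symmetry,
\[
T(F)\le\frac18\int_0^{2\pi}(1+\eps|\sin\vartheta|)^4\dd\vartheta+O(\eps^2)=\frac\pi4+2\eps+O(\eps^2).
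\]
Since $\per C=4(1+\eps)$ and $8/\pi<4$, for small $\eps$ we get
\[
\gamma\le\frac1{512}\cdot\frac{1+8\eps/\pi+O(\eps^2)}{(1+\eps)^4}<\frac1{512}.
\]
So the compact set $\mathcal O$ contains no segment, and $q$ has a positive minimum on it. For $C\in\mathcal O$, \eqref{isoA} gives $4|C|^2/\pi^2\le\gamma<1/512$. Thus $q(C)=4\pi|C|<\pi^2/(8\sqrt2)$. Part (ii) follows from \eqref{conc} and the continuity of $q$.

\medskip
\textbf{Number of sides.} Here $\tau=\kappa$. For an upper bound take $C=[-e_1,e_1]$, whose flower consists of the unit discs around $\pm e_1$. Enlarge the right-hand disc by the annular sector
\[
\{e_1+te^{i\vartheta}:\ 1\le t\le\sqrt2,\ |\vartheta|\le3\pi/4\},
\]
which lies in $\{x_1\ge0\}$. Move the mass of $m$ in the enlarged set radially onto the unit circle around $e_1$. Do the same symmetrically on the left. The resulting measure $\mu$ is admissible for $(C,7/2)$. Moreover, $\mu-m=\dv V$ for a field $V$ that is radial about $\pm e_1$. At distance $t$ from the center it has length $t/(2\pi)$ in the discs and $(2-t^2)/(2\pi t)$ in the sectors, and it vanishes elsewhere. By \eqref{thomson},
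\[
I(\mu)\le2\Big(\frac14+\frac34\int_1^{\sqrt2}\frac{(2-t^2)^2}t\dd t\Big)=3\log2-\frac{11}8.
\]
Lemma \ref{l:J}(a) gives $\kappa\le(24\log2-11)/98<0.058$.

For lower bounds, note that the right side of \eqref{isoN} decreases in $b$, with $\psi(1)/4>0.096$ and $\psi(1/3)/4>0.16$. A disc in $\cC$ with center $z$ and radius $r\ge|z|$ has $b=|z|^2/(2r^2+|z|^2)\le1/3$. Therefore
\begin{align*}
J(C,1)&\ge0.096\,\alpha^2+\frac{2(1-\alpha)_+^3}{3+21\alpha}\ge0.0412&&\text{if $C$ has interior points},\\
J(C,1)&\ge0.16\,\alpha^2+\frac{2(1-\alpha)_+^3}{3+13\alpha}\ge0.065&&\text{if $C$ is a disc}.
\end{align*}
The numerical bounds are clear for $\alpha\ge1$. For $\alpha\le1$ they follow from the convexity of both functions. At $\alpha=0.545$ the first exceeds $0.0415$ and has slope of modulus less than $0.0004$. At $\alpha=0.525$ the second exceeds $0.0659$ and has slope of modulus less than $0.0015$.

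By Lemma \ref{l:J}(d), the bound $0.0412$ holds for all $C\in\cC$, so $\kappa>0.041$. Since $\kappa<0.065$, the compact set $\mathcal O$ contains no disc, whatever its center. Hence $\max_{\mathcal O}q<1$, and part (iii) follows from \eqref{conc}.
\end{proof}

\section{Proof of Theorem \ref{t:window}}\label{s:p3}

\textbf{The maxima.} Let $S$, $\tau$, $\mathcal O$ and $\mathcal U$ be as in \eqref{conc}, and write $S_x$ for the value of $S$ at the cell of $x$. Put $r_n:=(2\tau^{-1}\log n)^{1/4}$ and $r:=(1-\eps)r_n$. We use \eqref{palm} with $m(B_n)=n^2$, together with \eqref{conc}. The expected number of $x\in\xi\cap B_n$ with $S_x\ge(1+\eps)r_n$ tends to zero. If $\eps$ is small, depending on $\mathcal U$, so does the expected number with $S_x\ge r$ and $Z_x/r\notin\mathcal U$. Part (i) therefore follows once we show that, with probability tending to one, some $x\in\xi\cap B_n$ has $S_x\ge r$.

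By \eqref{tight} and \eqref{conc}, we can choose $L$ such that
\[
p:=\P(S\ge r,\ Z\subset B_{Lr})=n^{-2(1-\eps)^4+o(1)}.
\]
Place $n^{2-o(1)}$ unit squares $Q_i$ in $B_n$ at mutual distances at least $\log n$. Let $G_i$ be the number of $x\in\xi\cap Q_i$ with $S_x\ge r$ and $Z_x\subset B_{Lr}$. All moments of $\xi(Q_i)$ are finite, and for every $k>1$ H\"older's inequality gives
\[
p/\pi=\E G_i\le\|\xi(Q_i)\|_k\,\P(G_i>0)^{1-1/k}.
\]
Hence $W:=\sum_i\mathbf 1\{G_i>0\}$ satisfies $\E W\to\infty$. By \eqref{local}, $G_i$ depends only on the points within distance $2Lr=o(\log n)$ of $Q_i$. So \eqref{cov} gives $\operatorname{Var}W\le\E W+o(1)$, and Chebyshev's inequality shows that $\P(W>0)\to1$.

\medskip
\textbf{The Poisson limit.} Given their number, the points of $\eta\cap B_R$ have a joint density. The area of their cell is a homogeneous function of degree two of these points, so its level sets at finite positive levels are Lebesgue null. By \eqref{local}, the law of $|Z|$ has no atoms. Thus $a_n$ exists. By Theorem \ref{t:shape}(i), $a_n\sim\pi v^2/4$, where $v:=(8\log n)^{1/4}$.

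Call $x\in\xi$ \emph{regular} if $|Z_x|>a_n$ and $B_{0.995v/2}\subset Z_x\subset B_v$. By \eqref{palm} and \eqref{conc}, the expected number of points of $\xi\cap B_n$ that have $|Z_x|>a_n$ but are not regular tends to zero. A regular point has no other point of $\xi$ at distance less than $0.995v$. So for large $n$, a unit square contains at most one regular point.

Now let $Q_i$ be the unit lattice squares contained in $B_n$, with centers $z_i$. Let $X_i$ be the indicator that $Q_i$ contains a regular point. Then $\E X_i=(1+o(1))\lambda/n^2$. Write $i\sim j$ if $\dist(Q_i,Q_j)\le\log n$. By \cite[Theorem 2]{AGG}, the total variation distance between $(X_i)$ and a family of independent Poisson variables with the same means is at most $4(b_1+b_2+b_3)$, where
\[
b_1=\sum_{i\sim j}\E X_i\,\E X_j,\qquad b_2=\sum_{i\sim j,\ i\ne j}\E X_iX_j,\qquad b_3=\sum_i\E\big|\E[X_i-\E X_i\mid X_j,\ j\not\sim i]\big|.
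\]
Clearly $b_1=O(n^{-2}\log^2n)$. Each term of $b_3$ equals $2\Cov(X_i,g)$ for an indicator $g$ determined by $(X_j)_{j\not\sim i}$. Since $X_j$ depends only on the points within distance $2v$ of $Q_j$, \eqref{cov} gives $b_3\to0$.

For $b_2$ we use the two-disc argument of \cite[Section 5]{O}. Suppose that $X_i=X_j=1$ with $i\ne j$, and put $w:=0.99v$. For large $n$ this forces $|z_i-z_j|\ge w$. Consider the open disc of radius $w$ around $z_i$ and the open disc of radius $w/2$ around
\[
z_j+\frac w2\,\frac{z_j-z_i}{|z_j-z_i|}.
\]
These discs are disjoint, and each contains at most one point of $\xi$. Negative association and \eqref{hole} give
\[
\E X_iX_j\le\exp\Big(-\frac{17}{16}\cdot\frac{w^4}4\,(1+o(1))\Big)\le n^{-2.04}
\]
for large $n$. Hence $b_2\to0$.

Finally, the squares cover $B_n$ up to a set of area $O(n)$. After scaling by $1/n$, replacing a point by the center of its square moves it by at most $1/n$. The independent Poisson counts placed at the points $z_i/n$ converge to a Poisson process of intensity $\lambda$ on $B_1$. This proves part (ii). \qed

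\begin{thebibliography}{99}

\bibitem{AR} K.~Adhikari and N.~K.~Reddy, Hole probabilities for finite and infinite Ginibre ensembles, \emph{Int. Math. Res. Not.} (2017), 6694--6730.

\bibitem{AGG} R.~Arratia, L.~Goldstein and L.~Gordon, Two moments suffice for Poisson approximations: the Chen--Stein method, \emph{Ann. Probab.} 17 (1989), 9--25.

\bibitem{BC} G.~Bonnet and N.~Chenavier, The maximal degree in a Poisson--Delaunay graph, \emph{Bernoulli} 26 (2020), 948--979.

\bibitem{G} A.~Goldman, The Palm measure and the Voronoi tessellation for the Ginibre process, \emph{Ann. Appl. Probab.} 20 (2010), 90--128.

\bibitem{Hi} H.~J.~Hilhorst, Asymptotic statistics of the $n$-sided planar Poisson--Voronoi cell. I. Exact results, \emph{J. Stat. Mech.} (2005), P09005.

\bibitem{HKPV06} J.~B.~Hough, M.~Krishnapur, Y.~Peres and B.~Vir\'ag, Determinantal processes and independence, \emph{Probab. Surv.} 3 (2006), 206--229.

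\bibitem{HKPV09} J.~B.~Hough, M.~Krishnapur, Y.~Peres and B.~Vir\'ag, \emph{Zeros of Gaussian Analytic Functions and Determinantal Point Processes}, Amer. Math. Soc., 2009.

\bibitem{HRS} D.~Hug, M.~Reitzner and R.~Schneider, Large Poisson--Voronoi cells and Crofton cells, \emph{Adv. Appl. Probab.} 36 (2004), 667--690.

\bibitem{HS} D.~Hug and R.~Schneider, Asymptotic shapes of large cells in random tessellations, \emph{Geom. Funct. Anal.} 17 (2007), 156--191.

\bibitem{LH} G.~Le Ca\"er and J.~S.~Ho, The Voronoi tessellation generated from eigenvalues of complex random matrices, \emph{J. Phys. A} 23 (1990), 3279--3295.

\bibitem{LO} P.~Lopatto and M.~Otto, Maximum gap in complex Ginibre matrices, arXiv:2501.04611.

\bibitem{L} R.~Lyons, Determinantal probability: basic properties and conjectures, \emph{Proc. ICM Seoul 2014}, Vol.~IV, 137--161.

\bibitem{M} P.~Moreillon, Largest bulk gap of the complex Ginibre ensemble, arXiv:2608.20101.

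\bibitem{O} M.~Otto, Couplings and Poisson approximation for stabilizing functionals of determinantal point processes, arXiv:2402.08588.

\bibitem{PW} L.~E.~Payne and H.~F.~Weinberger, Some isoperimetric inequalities for membrane frequencies and torsional rigidity, \emph{J. Math. Anal. Appl.} 2 (1961), 210--216.

\bibitem{PH} D.~Petz and F.~Hiai, Logarithmic energy as an entropy functional, \emph{Contemp. Math.} 217 (1998), 205--221.

\bibitem{PDL} A.~Poinas, B.~Delyon and F.~Lavancier, Mixing properties and central limit theorem for associated point processes, \emph{Bernoulli} 25 (2019), 1724--1754.

\bibitem{SN} B.~Sz.-Nagy, \"Uber Parallelmengen nichtkonvexer ebener Bereiche, \emph{Acta Sci. Math. (Szeged)} 20 (1959), 36--47.

\end{thebibliography}

\end{document}
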